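\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ing}{\mathrm{in}}

\title{Optimal Size--Distortion Trade-offs for Metric Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Indyk and Wagner showed that the distances among $n$ points of $\ell_p^d$ with spread $\Phi$ can be stored, with distortion $1+\epsilon$, in $O((d+\log n)\log(1/\epsilon)+\log\log\Phi)$ bits per point. We improve this bound and extend it to a trade-off between size and distortion, valid for every $d$-dimensional norm. For distortion $1+\epsilon$ we use $O(d\log(1/\epsilon)+\log n+\log\log\Phi)$ bits per point. For an integer $k\geq1$ and a fixed distortion above $4k-3$ we use
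\[ O\big(d^{1/k}\log^{1-1/k}n+\log n+\log\log\Phi\big) \]
bits per point, which for $k\geq2$ is a polynomial improvement in the dimension.

For $d$ up to a small power of $n$, we construct a norm for which this many bits are necessary at every fixed distortion below $4k+1$. The optimal size therefore drops exactly at distortions $5,9,13,\ldots$. This lower bound does not assume the Erd\H os girth conjecture. We also show that the exponent $1/k$ is optimal for $\ell_\infty^d$ itself when $k\in\{1,2,3,4,6\}$, and for all $k$ under that conjecture.
\end{abstract}

\section{Introduction}

Many computations on high-dimensional data access the points only through their pairwise distances, and tolerate some error in those distances. The point set can then be replaced by a \emph{sketch}, a short bitstring from which every distance can be estimated. Indyk and Wagner~\cite{IW17} proved that $n$ points in $\ell_p^d$, $1\leq p\leq\infty$, with distances in $[1,\Phi]$, have a sketch with distortion $1+\epsilon$ that takes
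\begin{equation}\label{eq:iw}
O\big((d+\log n)\log(1/\epsilon)+\log\log\Phi\big)
\end{equation}
bits per point. They later obtained the tight dimension-free bound $\Theta(\epsilon^{-2}\log n+\log\log\Phi)$ for $p\leq2$, while their bound for general $p$ remained~\eqref{eq:iw}~\cite{IW22}.

Some dependence on $d$ is unavoidable for general $p$, because $\ell_\infty^n$ contains all $n$-point metrics. One may still hope to reduce it by allowing a larger distortion. For general metrics this is what distance oracles do: distortion $2k-1$ brings the cost per point down from about $n$ to about $n^{1/k}$~\cite{TZ05}. These bounds ignore the dimension, and when $d=n^{o(1)}$ they are worse than~\eqref{eq:iw} at every constant distortion. It is thus natural to ask whether constant distortion permits far fewer than $d$ bits per point, and if so, how few.

\paragraph{Our results.}
We answer this question up to constant factors. For every $d$-dimensional norm and every integer $k\geq1$, we give a sketch with distortion $(4k-3)(1+\epsilon)$ and
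\[ O\Big(\big(d\log(1/\epsilon)\big)^{1/k}\log^{1-1/k}(n/\epsilon)+\log(n/\epsilon)+\log\log\Phi\Big) \]
bits per point, with an absolute hidden constant. The case $k=1$ already improves~\eqref{eq:iw}, by removing the factor $\log(1/\epsilon)$ from $\log n$, and the resulting bound is tight for $\ell_\infty^d$. Larger values of $k$ give the following picture, for fixed distortion, $d\geq\log n$ and $\Phi=\mathrm{poly}(n)$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cccc}
Distortion & $(1,5)$ & $(5,9)$ & $(9,13)$ & $(4k-3,\,4k+1)$\\ \hline
Bits per point by~\eqref{eq:iw} & $d$ & $d$ & $d$ & $d$\\
Bits per point here & $d$ & $\sqrt{d\log n}$ & $d^{1/3}\log^{2/3}n$ & $d^{1/k}\log^{1-1/k}n$
\end{tabular}
\end{center}
We prove that every entry of the last row is optimal for the worst $d$-dimensional norm, as long as $d$ is at most a small power of $n$. Note that the steps are four apart, whereas those of the Thorup--Zwick trade-off are two apart. For example, distortion $3$ saves a factor of about $\sqrt n$ for general metrics, but in these dimensions distortion $4.99$ saves only a constant factor over distortion $1.01$.

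The same thresholds occur for $\ell_\infty^d$. There we match the first entry up to a constant and the others up to $\log^{1-1/k}n$, relying on the girth conjecture only when $k\notin\{1,2,3,4,6\}$. At the far end of the trade-off, we show that $\Theta(\log(d/\log n))$ is the best distortion achievable in $\ell_\infty^d$ with $O(\log n)$ bits per point.

\paragraph{Related work.}
The closest results are those of~\cite{IW17,IW22} quoted above. In Euclidean space, sketching with additive error was settled by Alon and Klartag~\cite{AK17}, and the optimal target dimension in the Johnson--Lindenstrauss lemma is now known for all parameters~\cite{Jai26}. For fixed $1<p<\infty$ and fixed distortion, a recent preprint~\cite{Ope26} reduces the dimension of $n$-point subsets of $L_p$ to $n^{o(1)}$, and can be followed by~\eqref{eq:iw} or by our sketch. None of these Euclidean and $L_p$ results covers $\ell_\infty$ or general norms. Conversely, we make no claim of optimality for fixed finite $p$.

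For general metrics, greedy spanners~\cite{ADD93} and distance oracles~\cite{TZ05} achieve distortion $2k-1$ with about $n^{1+1/k}$ words. The standard matching lower bound encodes all subgraphs of a dense graph of high girth~\cite{Mat96,TZ05}, and so depends on the Erd\H os girth conjecture. Sampling landmarks and routing far pairs through them goes back to~\cite{TZ05}. It has often been combined with a separate structure for the remaining pairs; see for example~\cite{AGH12,WN12}.

\paragraph{Our techniques.}
For $k=1$ we follow the plan of~\cite{IW17}, and keep its terminology. Each point gets a \emph{surrogate}, stored as a rounded displacement from the surrogate of a nearby \emph{ingress}. We work directly on a minimum spanning tree, so each point is stored once. The rounding errors are steered so that they add up over distance scales but not along paths.

For $k\geq2$ we apply this sketch only to a $\Delta^{1-k}$ fraction of the points, the landmarks. A pair that cannot be routed through its landmarks with distortion $4k-3$ is handled by a greedy spanner. By following the growth of the spanner's core, we show that it has $O(n\Delta)$ edges, with no dependence on $k$. The two costs balance at $\Delta^k\approx d/\log n$.

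The lower bound needs a new construction, since deleting an edge from a graph of girth $2k+2$ creates a gap of only $2k+1$. We start from a graph whose edges point in nearly orthogonal directions, obtained by lifting a high-girth graph in the manner of the Ruzsa--Szemer\'edi graphs of Fischer et al.~\cite{FLN02}. Along each direction, its own edges are stretched to length $2k+1$ and all other edges are very short. This leaves room to move both endpoints of an edge by $k$, inward or outward, while dragging along only the vertices fewer than $k$ hops away. The edge then has length $1$ or $4k+1$. If the edges of length $1$ form a graph of degree $\Delta$, each vertex is dragged by $O(\Delta^k)$ of them, and a random projection reduces the dimension to $O(\Delta^k\log n)$. Building a low-dimensional norm by random projection is an idea of Johnson, Lindenstrauss and Schechtman~\cite{JLS87}; here one norm has to serve exponentially many point sets.

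\section{Preliminaries and Formal Statements}

Logarithms are in base $2$, and $X=\{1,\ldots,n\}$ is the set of labels. Let $Y=(\R^d,\norm{\cdot})$ be a normed space and let $\Phi\geq4$. As in~\cite{IW22}, we normalize the scale: $\mathcal D_Y(n,\Phi)$ is the family of metrics $D(x,y)=\norm{f(x)-f(y)}$, with $f:X\to Y$, in which all distances between distinct labels lie in $[1,\Phi]$. For $Y=\ell_p^d$ we write $\mathcal D_p(n,d,\Phi)$.

A sketching scheme for a family $\mathcal D$ consists of a summary algorithm, which maps $D\in\mathcal D$ to a bitstring, and a deterministic estimation algorithm, which maps the bitstring and two labels to a number $\mathsf{Est}(x,y)$. Both algorithms know the family, and in particular the norm. The scheme has \emph{distortion} $\alpha$ if
\[ D(x,y)\leq\mathsf{Est}(x,y)\leq\alpha D(x,y)\qquad\text{for all }x,y\in X . \]
Let $b_\alpha(\mathcal D)$ be the least sketch length of such a scheme. Our lower bounds use only that each metric has some valid sketch, so they also apply to randomized summary algorithms.

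Our main theorem is the following.

\begin{theorem}\label{thm:main}
Let $Y$ be a $d$-dimensional normed space, $k\geq1$ an integer and $0<\epsilon\leq\frac12$. Put $L=\log(n/\epsilon)$. Then, with an absolute hidden constant,
\[ b_{(4k-3)(1+\epsilon)}(\mathcal D_Y(n,\Phi))=O\Big(n\big(d\log(1/\epsilon)\big)^{1/k}L^{1-1/k}+nL+n\log\log\Phi\Big). \]
For $Y=\ell_p^d$, $1\leq p\leq\infty$, both algorithms are deterministic and take polynomial time.
\end{theorem}

At constant distortion the theorem cannot be improved.

\begin{theorem}[general norms]\label{thm:norms}
Fix an integer $k\geq1$ and $1\leq\alpha<4k+1$. There is $c>0$ such that for all sufficiently large $n$, all $d\leq n^c$ and all $\Phi\geq n$, some $d$-dimensional normed space $Y$ satisfies
\[ b_\alpha(\mathcal D_Y(n,\Phi))\geq c\,n\big(d^{1/k}\log^{1-1/k}n+\log n+\log\log\Phi\big). \]
\end{theorem}

\begin{corollary}\label{cor:tight}
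Fix $4k-3<\alpha<4k+1$. In the range of Theorem~\ref{thm:norms},
\[ \max_{\dim Y=d}b_\alpha(\mathcal D_Y(n,\Phi))=\Theta_\alpha\big(nd^{1/k}\log^{1-1/k}n+n\log n+n\log\log\Phi\big). \]
\end{corollary}

This covers every fixed $\alpha>1$ except the thresholds $5,9,13,\ldots$ themselves, which we leave open.

We turn to $\ell_\infty$. Call $k$ \emph{admissible} if for all large $d$ there is a bipartite multigraph with $O_k(d^{1-1/k})$ vertices, between $\Omega_k(d)$ and $d/2$ edges, and no cycle shorter than $2k$. (Two parallel edges form a cycle of length $2$.) The values $k=1,2,3,4,6$ are admissible. The respective examples are a bundle of parallel edges, complete bipartite graphs, and the incidence graphs of projective planes, generalized quadrangles and generalized hexagons. The last three exist for every prime $q$, and are $(q+1)$-regular with $\Theta(q^{k-1})$ vertices and girth $2k$; see~\cite{Ben66}. The girth conjecture asserts that every $k$ is admissible.

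\begin{theorem}[$\ell_\infty$ metrics]\label{thm:linf}
Let $n$ be sufficiently large and $\Phi\geq n$, and write $b_\alpha=b_\alpha(\mathcal D_\infty(n,d,\Phi))$.
\begin{enumerate}
\item[(i)] Fix an admissible $k$ and $1\leq\alpha<4k+1$. There is $c>0$ such that $b_\alpha\geq c\,nd^{1/k}$ for $d\leq n^{c/\log\log n}$. For each fixed $\zeta>0$ there is $c'>0$ such that $b_\alpha\geq c'nd^{1/k-\zeta}$ for $d\leq n^{c'}$.
\item[(ii)] If $\epsilon\leq\frac18$, $d\leq n/2$ and $\Phi\geq n/\epsilon$, then $b_{1+\epsilon}=\Theta(nd\log(1/\epsilon)+n\log n+n\log\log\Phi)$.
\item[(iii)] If $1\leq\alpha\leq\sqrt n$ and $d\leq n$, then $b_\alpha=\Omega\big(n\log n\cdot(d/\log n)^{1/(4\alpha)}\big)$.
\end{enumerate}
The hidden constants in (ii) and (iii) are absolute.
\end{theorem}

Part (iii), together with Theorem~\ref{thm:main} for $k=\lceil\log(d/\log n)\rceil$ and $\epsilon=\frac12$, gives the following.

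\begin{corollary}
Let $2\log n\leq d\leq n$ and $n\leq\Phi\leq2^n$. Sketches of $O(n\log n)$ bits achieve distortion $O(\log(d/\log n))$ in every $d$-dimensional normed space, and require distortion $\Omega(\log(d/\log n))$ in $\ell_\infty^d$.
\end{corollary}

\section{Summary Algorithm}\label{sec:summary}

The proof of Theorem~\ref{thm:main} occupies this section and the next two. Fix $f:X\to Y$ and the metric $D\in\mathcal D_Y(n,\Phi)$ it induces. Sections~\ref{sec:tree} and~\ref{sec:surrogates} give the sketch for $k=1$, which is also a building block for larger $k$.

\subsection{Building the Tree}\label{sec:tree}

Let $T$ be a minimum spanning tree of $(X,D)$, rooted arbitrarily. The \emph{ingress} $\ing(y)$ of a non-root vertex $y$ is its parent. The \emph{level} of $y$, and of the edge joining it to its parent, is
\[ \ell(y):=\lceil\log D(y,\ing(y))\rceil\in\{0,\ldots,\lceil\log\Phi\rceil\}. \]
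The edges of level at most $\ell$ form a forest. The \emph{center} $c_\ell(x)$ is the topmost vertex in the component of $x$ in this forest. For $x\neq y$, let $\lambda(x,y)$ be the largest level of an edge on the tree path between them. By minimality of $T$, no edge of that path is longer than $D(x,y)$. Together with the triangle inequality, this gives
\begin{equation}\label{eq:coarse}
2^{\lambda(x,y)-1}<D(x,y)\leq n\,2^{\lambda(x,y)} .
\end{equation}

\subsection{Surrogates}\label{sec:surrogates}

Put $\gamma=\epsilon/32$, and fix a $\gamma$-net $\mathcal N$ of the ball of radius $2$ in $Y$. By the usual volume argument we can take $|\mathcal N|\leq(1+4/\gamma)^d$. Translate $f$ so that it vanishes at the root. Given a vector $\eta(y)\in\mathcal N$ for each non-root $y$, define the surrogates by
\[ s(\mathrm{root}):=0,\qquad s(y):=s(\ing(y))+2^{\ell(y)}\eta(y), \]
and let $g:=s-f$ be their error. We will not try to make $g$ small. It suffices that $g$ is nearly constant on each component.

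\begin{lemma}\label{lem:surrogates}
The vectors $\eta(y)$ can be chosen so that for all $x\in X$ and $\ell\geq0$,
\begin{equation}\label{eq:oscillation}
\norm{g(x)-g(c_\ell(x))}\leq2\gamma\,2^\ell .
\end{equation}
\end{lemma}
\begin{proof}
For a non-root $y$, let $\hat y:=c_{\ell(y)}(y)$. This is a proper ancestor of $y$, and either it is the root or $\ell(\hat y)>\ell(y)$. We will ensure that
\begin{equation}\label{eq:step}
\norm{g(y)-g(\hat y)}\leq\gamma\,2^{\ell(y)} .
\end{equation}

Suppose that~\eqref{eq:step} holds for all non-root vertices on the path from the root to $x$. Then~\eqref{eq:oscillation} holds for $x$. Indeed, start at $x$ and apply $y\mapsto\hat y$ repeatedly. As long as the current vertex $y$ is not $c_\ell(x)$, we have $\ell(y)\leq\ell$, and $\hat y$ lies in the same level-$\ell$ component. So we reach $c_\ell(x)$ by steps whose levels are distinct and at most $\ell$, and the errors sum to at most $\gamma\sum_{j\leq\ell}2^j\leq2\gamma2^\ell$.

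We now choose the vectors top-down. Let $x=\ing(y)$ and $\ell=\ell(y)$, so that $\hat y=c_\ell(x)$. By~\eqref{eq:oscillation} for $x$, the vector
\[ \eta^*:=2^{-\ell}\big(f(y)-f(x)+g(\hat y)-g(x)\big) \]
has norm at most $1+2\gamma\leq2$. Take $\eta(y)\in\mathcal N$ within distance $\gamma$ of it. Then $g(y)-g(\hat y)=2^\ell(\eta(y)-\eta^*)$, which proves~\eqref{eq:step}.
\end{proof}

The \emph{tree sketch} of a point set lists $\ing(y)$, $\ell(y)$ and $\eta(y)$ for every non-root $y$. For a subset of $n'\leq n$ points it takes
\begin{equation}\label{eq:treesize}
(n'-1)\cdot O\big(d\log(1/\epsilon)+\log n+\log\log\Phi\big)
\end{equation}
bits. For $k=1$, the tree sketch of $X$ is the whole sketch. In the rest of this section $k\geq2$.

\subsection{Landmarks}

Set
\[ \Delta:=\Big\lceil\big(d\log(1/\epsilon)/L\big)^{1/k}\Big\rceil . \]
For a nonempty set $A\subseteq X$ of \emph{landmarks}, let $a(x)$ be a landmark nearest to $x$, and let $B(x):=\{y\in X:D(x,y)<D(x,A)\}$. The next lemma is the sampling argument of~\cite{TZ05}.

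\begin{lemma}\label{lem:landmarks}
There is a set $A$ with $|A|-1\leq2n\Delta^{1-k}$ and $\sum_x|B(x)|\leq2n\Delta^{k-1}$.
\end{lemma}
\begin{proof}
Put label $1$ in $A$, and add every other label independently with probability $\Delta^{1-k}$. If $X$ is listed by distance from $x$, all of $B(x)$ precedes the first landmark. Hence $\mathbb E|B(x)|\leq\Delta^{k-1}$, and
\begin{equation}\label{eq:potential}
\Delta^{k-1}(|A|-1)+\Delta^{1-k}\sum_x|B(x)|
\end{equation}
has expectation at most $2n$. Choose an outcome in which it is at most $2n$.
\end{proof}

\subsection{Spanning the Short Pairs}

Call a pair of distinct labels $x,y$ \emph{short} if
\[ (k-1)D(x,y)<\max\{D(x,A),D(y,A)\}, \]
and designate an endpoint attaining the maximum as its \emph{owner}. We run the greedy algorithm of~\cite{ADD93} on the short pairs only. Start with the empty graph $F$ on $X$, and scan the short pairs by nondecreasing distance. Add $xy$ as an edge of length $D(x,y)$, unless $F$ already has a path from $x$ to $y$ of length at most $(2k-1)D(x,y)$. The result has no cycle with at most $2k$ edges, since the last edge of such a cycle would have been rejected.

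\begin{lemma}\label{lem:spanner}
The graph $F$ has at most $4n\Delta$ edges.
\end{lemma}
\begin{proof}
Let $e_1,\ldots,e_m$ be the edges in order of insertion, and let $F_i$ consist of the first $i$ of them. Let $K_i$ be the \emph{core} of $F_i$: the union of all vertex sets that induce minimum degree at least $\Delta+1$ in $F_i$. Every vertex of $F_i[K_i]$ has degree at least $\Delta+1$, and $\emptyset=K_0\subseteq K_1\subseteq\cdots\subseteq K_m$.

Any set $Z\supsetneq K_i$ contains a vertex of degree at most $\Delta$ in $F_i[Z]$, and that vertex lies outside $K_i$. Removing such vertices one at a time shows that for every $Z\supseteq K_i$,
\begin{equation}\label{eq:peel}
\text{at most $\Delta|Z\setminus K_i|$ edges of $F_i[Z]$ meet $Z\setminus K_i$.}
\end{equation}
Call $e_i$ \emph{inner} if both its endpoints are in $K_{i-1}$, and \emph{outer} otherwise.

We first count the outer edges. By~\eqref{eq:peel}, at most $\Delta(n-|K_m|)$ edges are not contained in $K_m$. Charge any other outer edge $e_i$ to the first $j$ with $e_i\subseteq K_j$. Then $j\geq i$, and $e_i$ meets $K_j\setminus K_{j-1}$. So $e_i$ is either $e_j$, or an edge of $F_{j-1}[K_j]$ that meets $K_j\setminus K_{j-1}$. By~\eqref{eq:peel}, the charge to $j$ is at most $(\Delta+1)|K_j\setminus K_{j-1}|$. In total there are at most $(\Delta+1)n$ outer edges.

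Next suppose that $x$ owns $q_x\geq1$ inner edges, the last of which is $e_i$. Consider the non-backtracking walks with $k-1$ edges in $F_i[K_i]$ that leave $x$ along one of these $q_x$ edges. There are at least $q_x\Delta^{k-2}$ such walks. They end at distinct vertices, because the girth exceeds $2k$. Each has length at most $k-1$ times that of $e_i$, which is less than $D(x,A)$ since $x$ owns $e_i$. Therefore $|B(x)|\geq q_x\Delta^{k-2}$, and Lemma~\ref{lem:landmarks} gives $\sum_xq_x\leq2n\Delta$. Altogether $m\leq(3\Delta+1)n$.
\end{proof}

\subsection{The Sketch}

Let $\tilde D(x,y)$ be $D(x,y)$ rounded up to a power of $1+\epsilon$, with $\tilde D(x,x)=0$. The sketch has four parts:
\begin{itemize}
\item the tree $T$ on $X$ with its levels, but without the vectors $\eta(y)$;
\item the landmark $a(x)$ and the value $\tilde D(x,a(x))$, for every $x\in X$;
\item the edges $xy$ of $F$, with the values $\tilde D(x,y)$;
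\item the tree sketch of $A$, built on a minimum spanning tree of $A$.
\end{itemize}

\begin{lemma}
The sketch takes $O(n\Delta L+n\log\log\Phi)$ bits.
\end{lemma}
\begin{proof}
The first part takes $O(n\log n+n\log\log\Phi)$ bits, and determines $\lambda(x,y)$ for all pairs. By~\eqref{eq:coarse}, this leaves $O(\epsilon^{-1}\log n)$ possibilities for each $\tilde D(x,y)$. So a pair of labels and its rounded distance take $O(L)$ bits, and by Lemma~\ref{lem:spanner} the second and third parts take $O(n\Delta L)$. For the last part, combine~\eqref{eq:treesize} with $|A|-1\leq2n\Delta^{1-k}$ and $d\log(1/\epsilon)\leq\Delta^kL$.
\end{proof}

Substituting the value of $\Delta$ gives the size claimed in Theorem~\ref{thm:main}.

\section{Estimation Algorithm}

Let $x\neq y$. Suppose first that $k=1$. The tree sketch determines all the surrogates. For $\lambda=\lambda(x,y)$ we have $c_\lambda(x)=c_\lambda(y)$, so Lemma~\ref{lem:surrogates} and~\eqref{eq:coarse} give
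\[ \big|\,\norm{s(x)-s(y)}-D(x,y)\big|\leq\norm{g(x)-g(y)}\leq4\gamma\,2^\lambda\leq\tfrac\epsilon4D(x,y). \]
We return $\norm{s(x)-s(y)}/(1-\epsilon/4)$, which lies between $D(x,y)$ and $(1+\epsilon)D(x,y)$.

Now let $k\geq2$, and let $\mathsf{Est}_A$ be the estimator just described, applied to the tree sketch of $A$. We return the smaller of two numbers. The first is the distance from $x$ to $y$ in $F$ under the lengths $\tilde D$, which may be infinite. The second is
\[ \tilde D(x,a(x))+\mathsf{Est}_A(a(x),a(y))+\tilde D(a(y),y). \]
By the triangle inequality, both are at least $D(x,y)$. If the pair is short, the first is at most $(2k-1)(1+\epsilon)D(x,y)$. Otherwise $D(x,a(x))$ and $D(y,a(y))$ are at most $(k-1)D(x,y)$, and hence $D(a(x),a(y))\leq(2k-1)D(x,y)$. The second number is then at most
\[ (1+\epsilon)\big((k-1)+(2k-1)+(k-1)\big)D(x,y)=(4k-3)(1+\epsilon)D(x,y). \]
This proves the distortion bound in Theorem~\ref{thm:main}.

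\section{Running Times}

Let $Y=\ell_p^d$, and count operations on real numbers at unit cost. As in~\cite{IW17}, take $\mathcal N$ to be the points of the ball of radius $2$ that lie on the grid of side $\gamma d^{-1/p}$. Rounding each coordinate toward zero finds a net point within distance $\gamma$. In grid units, a net point is an integer vector $z$ with $\norm{z}_1\leq d^{1-1/p}\norm{z}_p\leq2d/\gamma$. Writing its coordinates in a self-delimiting binary code takes $O(\sum_i\log(2+|z_i|))=O(d\log(1/\epsilon))$ bits, by concavity.

The landmarks can be found by the method of conditional expectations applied to~\eqref{eq:potential}. Indeed, $y\in B(x)$ exactly when no landmark is within distance $D(x,y)$ of $x$, and the conditional probability of this event is an explicit product. The remaining steps are spanning tree and shortest path computations. Thus both algorithms are deterministic and run in time polynomial in $n,d,k,1/\epsilon$ and $\log\Phi$. This completes the proof of Theorem~\ref{thm:main}. We have not tried to optimize the estimation time.

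\section{Lower Bounds}

This section proves Theorem~\ref{thm:linf}(i) and Theorem~\ref{thm:norms}. The terms that do not involve $d$ come from the following lemma. It is proved in Appendix~\ref{app:simple}, along with parts (ii) and (iii) of Theorem~\ref{thm:linf}.

\begin{lemma}\label{lem:line}
Let $n$ be sufficiently large, $\Phi\geq n$ and $1\leq\alpha\leq\sqrt n$. Every normed space $Y\neq\{0\}$ satisfies $b_\alpha(\mathcal D_Y(n,\Phi))=\Omega(n\log n+n\log\log\Phi)$.
\end{lemma}

For the rest of the section, fix $k\geq1$ and $1\leq\alpha<4k+1$, and choose $0<\delta\leq1/(4k)$ such that
\begin{equation}\label{eq:delta}
\alpha\big(1+(2k+3)\delta\big)<4k+1-2\delta .
\end{equation}
Constants may depend on $k$ and $\alpha$, and $n$ is sufficiently large in terms of them. Graphs are now unweighted, and $\dist_G$ counts edges.

\subsection{Frames}

\begin{definition}
A \emph{frame} of dimension $S$ consists of a simple graph $G$ with oriented edges, a map $h:V(G)\to\R^S$, and a finite set $W\subset\R^S$ of Euclidean unit vectors with $|\ip w{w'}|\leq\delta$ for $w\neq w'$, subject to two conditions.
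\begin{enumerate}
\item[(F1)] Every edge $u\to v$ has $h(v)-h(u)\in W$. We call this vector its \emph{direction}, and write $M_w$ for the set of edges with direction $w$.
\item[(F2)] Every $M_w$ is a matching, and any two of its $2|M_w|$ endpoints are at distance at least $2k$ in $G-M_w$.
\end{enumerate}
Paths ignore the orientation. Put $\beta_w(x):=\ip w{h(x)}$. The frame has \emph{width} $m\geq1$ if $|\beta_w(x)|\leq m$ for all $w$ and $x$.
\end{definition}

By (F1), $\beta_w$ increases by $1$ along each edge of $M_w$, and changes by at most $\delta$ along every other edge. An induced subgraph of a frame is a frame. A frame with $N\leq n$ vertices can be \emph{padded} to a frame on $X$: take $\lfloor n/N\rfloor\geq n/(2N)$ disjoint copies, with the same $h$ and $W$, and add isolated vertices with $h=0$.

\begin{lemma}\label{lem:frames}
Let $G_0$ be a bipartite multigraph with $\nu$ vertices, $t\geq2$ edges and no cycle shorter than $2k$. Let $S=\lceil4\delta^{-2}\ln t\rceil$, and let $m\geq2$ be an integer. There is a frame of dimension $S$ and width $m$, with $|W|=t$, that has $N=\nu m^S$ vertices and at least $N\cdot\frac t{4\nu}(1-\frac1m)^S$ edges.
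\end{lemma}
\begin{proof}
Give each edge $i$ of $G_0$ a uniformly random vector $\omega_i\in\{\pm1\}^S$. By Hoeffding's inequality, the probability that $|\ip{\omega_i}{\omega_j}|>\delta S$ for some $i\neq j$ is at most $t(t-1)e^{-\delta^2S/2}<1$. Fix a choice for which this does not happen, and let $W$ consist of the vectors $\omega_i/\sqrt S$.

The vertex set is $V(G_0)\times\{1,\ldots,m\}^S$, and $h(o,z):=z/\sqrt S$. This gives width $m$. Let $i$ be an edge of $G_0$, with left endpoint $o$ and right endpoint $o'$, and let $w=\omega_i/\sqrt S$. There are $(m-1)^S$ pairs of vertices of the form $(o,z)\to(o',z+\omega_i)$, and they form a matching. Split $\R/2\mathbb Z$ into four half-open intervals of length $\frac12$. Classify these pairs by the interval containing $\beta_w(o,z)$ modulo $2$, and let $M_w$ be the largest class. The graph $G=\bigcup_wM_w$ satisfies (F1) and has the required number of edges.

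We check (F2). The values of $\beta_w$ at any tail and any head of $M_w$ differ by more than $\frac12$. So a path between them in $G-M_w$ has more than $1/(2\delta)\geq2k$ edges. Now consider a path between two distinct tails, or two distinct heads. Its projection to $G_0$ is a closed walk of positive length. Consecutive edges of the walk are distinct, because each edge of $G_0$ lifts to a matching. Hence the walk contains a cycle, and has at least $2k$ edges.
\end{proof}

For $k=1$, condition (F2) says that each $M_w$ is an induced matching, and Lemma~\ref{lem:frames} is essentially the construction of~\cite{FLN02}.

\subsection{Encoding a Subgraph}

Fix a frame of width $m$ on $X$, a spanning subgraph $H\subseteq G$ and a direction $w$. For each endpoint $u$ of $M_w$, define the \emph{tent}
\[ \theta_{w,u}(x):=\max\{0,\ k-\dist_{H-M_w}(u,x)\}. \]
Call $\sigma:M_w\to\{-1,0,1\}$ \emph{compatible} with $H$ if it equals $1$ on $H\cap M_w$. For such $\sigma$, let
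\[ \psi_{w,\sigma}:=(2k+1)\beta_w+\sum_{e=(u\to v)\in M_w}\sigma(e)\,(\theta_{w,u}-\theta_{w,v}). \]

\begin{lemma}\label{lem:tents}
The following hold for $\psi=\psi_{w,\sigma}$.
\begin{enumerate}
\item[(a)] At each vertex at most one tent $\theta_{w,u}$ is nonzero. In particular $|\psi|\leq(2k+1)m+k$.
\item[(b)] If $e=(u\to v)\in M_w$, then $\psi(v)-\psi(u)=2k+1-2k\sigma(e)$.
\item[(c)] If $xy$ is an edge of $H$, then $|\psi(x)-\psi(y)|\leq1+(2k+1)\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
The tent $\theta_{w,u}$ is supported within distance $k-1$ of $u$ in $G-M_w$. By (F2), the supports of different tents are disjoint, and no edge of $G-M_w$ joins them. This gives (a). It also gives (b), since $\theta_{w,u}(u)=\theta_{w,v}(v)=k$.

For an edge of $H\cap M_w$, the difference in (c) equals $1$, by (b). Along an edge of $H-M_w$, at most one tent changes, and it changes by at most $1$, while $\beta_w$ changes by at most $\delta$.
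\end{proof}

Thus setting $\sigma(e)=-1$ stretches a missing edge $e$ to length $4k+1$, and all edges of $H$ keep length about $1$ or less. The next lemma turns this gap into a lower bound.

\begin{lemma}\label{lem:separate}
Let $G$ be a frame of width $m$ on $X$, let $\mathcal H$ be a family of its spanning subgraphs, and let $\norm{\cdot}_0$ be a seminorm on $\R^{d_0}$. Suppose that each $H\in\mathcal H$ has a map $f_H:X\to\R^{d_0}$ with $\norm{f_H(x)}_0\leq(3k+2)m$ for all $x$, and
\begin{align*}
\norm{f_H(x)-f_H(y)}_0&\leq1+(2k+3)\delta &&\text{for } xy\in E(H),\\
\norm{f_H(x)-f_H(y)}_0&\geq4k+1-2\delta &&\text{for } xy\in E(G)\setminus E(H).
\end{align*}
If $d\geq d_0+\lceil\log n\rceil$ and $\Phi\geq(6k+4)m$, then $b_\alpha(\mathcal D_Y(n,\Phi))\geq\log|\mathcal H|$ for some $d$-dimensional normed space $Y$. If $\norm{\cdot}_0=\norm{\cdot}_\infty$, we can take $Y=\ell_\infty^d$.
\end{lemma}
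\begin{proof}
Choose $0<\kappa\leq1$ such that $\kappa\norm{f_H(x)-f_H(y)}_\infty\leq1$ for all $H,x,y$. Equip $\R^{d_0}\times\R^{d-d_0}$ with the norm $\norm{(z,z')}=\max\{\norm z_0,\kappa\norm z_\infty,\norm{z'}_\infty\}$. Extend each $f_H$ by writing distinct $0/1$ strings, one per label, in the new coordinates. This replaces each distance between distinct labels by its maximum with $1$, so the resulting metrics belong to $\mathcal D_Y(n,\Phi)$. Two members of $\mathcal H$ disagree on some edge of $G$. By~\eqref{eq:delta}, no estimate for that pair is valid for both. Hence their sketches differ.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linf}(i)]
By Lemma~\ref{lem:line} we may assume $d\geq4\log n$. Let $G_0$ be given by admissibility, so that $t\leq d/2$ and $t/\nu=\Omega(d^{1/k})$. Apply Lemma~\ref{lem:frames} with $m=2S=O(\log d)$. Then $(1-1/m)^S\geq\frac12$, and $N=d^{O(\log\log d)}\leq n$ if $c$ is small enough. After padding we have a frame on $X$ with $\Omega(nd^{1/k})$ edges.

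Let $\mathcal H$ consist of all its spanning subgraphs. The map $f_H:X\to\ell_\infty^t$ has one coordinate for each $w\in W$, namely $\psi_{w,\sigma}$ with $\sigma=1$ on $M_w\cap H$ and $\sigma=-1$ on $M_w\setminus H$. Lemma~\ref{lem:tents} verifies the hypotheses of Lemma~\ref{lem:separate}, and so $b_\alpha\geq|E(G)|=\Omega(nd^{1/k})$.

For the second statement, let $m$ instead be a constant so large that $(1-1/m)^S\geq e^{-2S/m}\geq d^{-\zeta}$. Then $N=d^{O(1)}\leq n$ if $c'$ is small enough, and the same argument applies.
\end{proof}

\subsection{Many Subgraphs of Bounded Degree}

The preceding proof spends one coordinate on each direction, and so it needs extremal graphs. In a general norm we will pay only for the degree of $H$. Then any polynomially dense frame will do, and choosing a sparse $H$ inside it yields $\Omega(\log n)$ bits per edge.

\begin{lemma}\label{lem:count}
There are a constant $c_1>0$ and a frame on $X$, of dimension $O(\log n)$ and width $O(1)$, with the following property. For every integer $1\leq\Delta\leq n^{c_1}$, it has $2^{\Omega(n\Delta\log n)}$ spanning subgraphs of maximum degree at most $\Delta$.
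\end{lemma}
\begin{proof}
For all large $\nu$ there is a graph with $\nu$ vertices, $\Omega(\nu^{1+1/(2k)})$ edges and no cycle of length at most $2k$~\cite{ES63}. A maximum cut of it is a bipartite graph $G_0$ with $t$ edges, where $\nu^{1+1/(3k)}\leq t\leq\nu^2$. Apply Lemma~\ref{lem:frames} with $m=\lceil216k\delta^{-2}\rceil$. Since $S\leq9\delta^{-2}\ln\nu$, we have
\[ (1-1/m)^S\geq e^{-2S/m}\geq\nu^{-1/(12k)}\qquad\text{and}\qquad\nu\leq N\leq\nu^{C},\quad C:=1+9\delta^{-2}\ln m. \]
Take $\nu=\lfloor n^{1/C}\rfloor$, so that $n^{\Omega(1)}\leq N\leq n$. The frame has at least $N\nu^{1/(4k)}/4\geq N^{1+2\rho}$ edges, where $\rho:=1/(10kC)$.

Its degrees may be very uneven, so we pass to a densest subgraph, following Erd\H os and Simonovits~\cite{ES70}. Write $e(U)$ for the number of edges induced by $U$, and choose a nonempty $U$ that maximizes $e(U)/|U|^{1+\rho}$. Then $e(U)\geq N^\rho|U|$, and hence $|U|\geq N^\rho$. Let $r:=\lceil18^{1/\rho}\rceil$, a constant.

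We claim that any $Z\subseteq U$ with $|Z|\leq|U|/r$ meets at most half of the edges induced by $U$. Split $U$ into sets $U_1,\ldots,U_r$ of size at most $2|U|/r$. Every such edge that meets $Z$ lies inside some $Z\cup U_j$. By maximality,
\[ \sum_{j=1}^re(Z\cup U_j)\leq r\,(3/r)^{1+\rho}e(U)\leq9r^{-\rho}e(U)\leq e(U)/2 . \]

Choose $c_1$ so that $n^{c_1}\leq N^{\rho/2}$, and put $J:=\lfloor\Delta|U|/(2r)\rfloor$. Then $J=\Omega(\Delta|U|)$ and $J\leq e(U)/4$. Select $J$ distinct edges inside $U$ one after another, always avoiding the vertices that already have degree $\Delta$. There are at most $2J/\Delta\leq|U|/r$ such vertices, so each step has at least $e(U)/2-J\geq e(U)/4$ choices. The number of subgraphs obtained is at least
\[ \frac{(e(U)/4)^J}{J!}\geq\Big(\frac{e(U)}{4J}\Big)^J\geq\Big(\frac{rN^\rho}{2\Delta}\Big)^J\geq N^{\rho J/2}=2^{\Omega(\Delta|U|\log n)} . \]
Finally, pad the frame induced on $U$, and choose such a subgraph separately in each copy.
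\end{proof}

\subsection{Constructing the Norm}

We now prove Theorem~\ref{thm:norms}. Take the frame of Lemma~\ref{lem:count} and an integer $1\leq\Delta\leq n^{c_1}$, to be fixed at the end. Let $\mathcal H_0$ be the family of spanning subgraphs of maximum degree at most $\Delta$.

The first step is to write the functions of Lemma~\ref{lem:tents} as linear functionals that do not depend on $H$. We work in a Euclidean space with one coordinate for each vertex $u$, each direction $w$ and each edge $e$ of the frame, and denote the basis vectors by $\mathbf 1_u,\mathbf 1_w,\mathbf 1_e$. For $H\in\mathcal H_0$, put $\tau_u(x):=\max\{0,k-\dist_H(u,x)\}$, and define the vector $z_H(x)$ by
\begin{align*}
z_H(x)_u&:=\tau_u(x),\\
z_H(x)_w&:=\sum_{(u\to v)\in H\cap M_w}\big(\theta_{w,u}(x)-\theta_{w,v}(x)\big),\\
z_H(x)_e&:=\begin{cases}\tau_u(x)-\tau_v(x)&\text{if $e=(u\to v)$ is in $H$,}\\0&\text{if $e$ is not in $H$.}\end{cases}
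\end{align*}
For an edge $e=(u\to v)$ of $G$ with direction $w=w(e)$, let
\[ \varphi_e:=\mathbf 1_w+\mathbf 1_v-\mathbf 1_u+\mathbf 1_e . \]
This vector has Euclidean norm $2$ and is independent of $H$.

\begin{claim}\label{clm:linear}
Let $H\in\mathcal H_0$ and $e\in M_w$. The function $x\mapsto(2k+1)\beta_w(x)+\ip{\varphi_e}{z_H(x)}$ equals $\psi_{w,\sigma}$ for some $\sigma$ compatible with $H$, and $\sigma(e)=-1$ if $e\notin H$.
\end{claim}
\begin{proof}
Write $e=(u\to v)$. If $e\in H$, the contributions of the coordinates $u,v,e$ cancel. We obtain $\psi_{w,\sigma}$, where $\sigma$ is the indicator of $H\cap M_w$.

If $e\notin H$, we obtain the same function plus $\tau_v-\tau_u$. So it suffices to show that $\tau_u=\theta_{w,u}$ and $\tau_v=\theta_{w,v}$. Suppose that a path in $H$ starts at $u$, has fewer than $k$ edges, and uses an edge of $M_w$. The part preceding the first such edge lies in $G-M_w$ and joins $u$ to an endpoint of $M_w$. By (F2) that endpoint is $u$ itself, and so the edge is $e$. This contradicts $e\notin H$. Hence $\tau_u=\theta_{w,u}$, and the same argument applies to $v$.
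\end{proof}

\begin{claim}\label{clm:short}
For all $H\in\mathcal H_0$ and $x\in X$, we have $\norm{z_H(x)}_2^2\leq3k^3\Delta^k$.
\end{claim}
\begin{proof}
Every coordinate has absolute value at most $k$; for the directions this is Lemma~\ref{lem:tents}(a). The ball of radius $k-1$ around $x$ in $H$ has at most $k\Delta^{k-1}$ vertices, and meets at most $k\Delta^k$ edges of $H$. A nonzero coordinate is indexed by one of these vertices, one of these edges, or the direction of one of these edges.
\end{proof}

The second step reduces the dimension. Set
\[ \xi:=\frac{\delta}{2\sqrt{3k^3\Delta^k}},\qquad d':=\big\lceil8\xi^{-2}\ln(8n^3)\big\rceil=O(\Delta^k\log n), \]
and let $\Gamma$ be a matrix with $d'$ rows and independent $N(0,1/d')$ entries. For a fixed vector $z$, the standard chi-squared tail bound gives $\big|\norm{\Gamma z}_2^2-\norm z_2^2\big|\leq\xi\norm z_2^2$, except with probability $2e^{-\xi^2d'/8}$. Apply it to the sum and the difference of two unit vectors, and rescale. It follows that for fixed $\varphi$ and $z$,
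\[ |\ip{\Gamma\varphi}{\Gamma z}-\ip\varphi z|\leq\xi\norm\varphi_2\norm z_2 \]
except with probability $4e^{-\xi^2d'/8}\leq1/(2n^3)$. By Claim~\ref{clm:short} and a union bound, each $H\in\mathcal H_0$ satisfies
\begin{equation}\label{eq:projection}
|\ip{\Gamma\varphi_e}{\Gamma z_H(x)}-\ip{\varphi_e}{z_H(x)}|\leq\delta\qquad\text{for all }e\in E(G)\text{ and }x\in X
\end{equation}
with probability at least $\frac12$. By averaging, there is a single matrix $\Gamma$ for which~\eqref{eq:projection} holds for at least half of the members of $\mathcal H_0$. Fix this matrix, and let $\mathcal H$ be the set of those members.

Define a seminorm on $\R^S\times\R^{d'}$, and maps into this space, by
\[ \norm{(y,y')}_0:=\max_{e\in E(G)}\big|(2k+1)\ip{w(e)}y+\ip{\Gamma\varphi_e}{y'}\big|,\qquad f_H(x):=\big(h(x),\Gamma z_H(x)\big). \]
The seminorm does not depend on $H$. Let $H\in\mathcal H$. By Claim~\ref{clm:linear} and~\eqref{eq:projection}, each functional in the maximum, composed with $f_H$, is pointwise within $\delta$ of a function covered by Lemma~\ref{lem:tents}. Part (a) of that lemma gives $\norm{f_H(x)}_0\leq(3k+2)m$. Part (c) shows that every edge of $H$ has length at most $1+(2k+3)\delta$. If $e$ is an edge of $G$ outside $H$, part (b) for the functional indexed by $e$ shows that its length is at least $4k+1-2\delta$.

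We have $S+d'+\lceil\log n\rceil\leq C_1\Delta^k\log n$ for a constant $C_1\geq1$, and $m=O(1)$. So whenever $d\geq C_1\Delta^k\log n$, Lemmas~\ref{lem:separate} and~\ref{lem:count} give a $d$-dimensional space $Y$ with
\[ b_\alpha(\mathcal D_Y(n,\Phi))\geq\log|\mathcal H_0|-1=\Omega(n\Delta\log n). \]
For $C_1\log n\leq d\leq n^{c_1}$, take $\Delta=\lfloor(d/(C_1\log n))^{1/k}\rfloor$. The bound becomes $\Omega(nd^{1/k}\log^{1-1/k}n)$. For $d<C_1\log n$ this expression is $O(n\log n)$, and we may take any $Y$. In both cases Lemma~\ref{lem:line}, applied to the same $Y$, supplies the remaining terms. This proves Theorem~\ref{thm:norms}.\qed

\appendix

\section{The Remaining Lower Bounds}\label{app:simple}

The first two proofs adapt counting arguments of~\cite{IW17}. The third uses distances to random subsets as coordinates, as in~\cite{Mat96}.

\begin{proof}[Proof of Lemma~\ref{lem:line}]
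It suffices to treat $Y=\R$. Place the labels at $1,\ldots,n$ in any order, and fix a sketch that is valid for some order. For each $x$, at most $2\alpha$ other labels $y$ have $\mathsf{Est}(x,y)\leq\alpha$. In every order for which the sketch is valid, the successor of $x$ is among them. So one sketch serves at most $n(2\alpha)^n$ of the $n!$ orders. Since $\alpha\leq\sqrt n$, we need $\Omega(n\log n)$ bits.

This proves the lemma when $\Phi\leq2^n$. For larger $\Phi$, split the labels into pairs, placing the leftover label, if any, at $0$. Place the $j$th pair at $2j\sqrt\Phi$ and $2j\sqrt\Phi+(2\alpha)^{i_j}$, where $i_j\geq0$ is any integer with $(2\alpha)^{i_j}\leq\sqrt\Phi$. All distances lie in $[1,\Phi]$, and the sketch determines every $i_j$. Each $i_j$ has at least $\log\Phi/(2\log(2\alpha))\geq\sqrt{\log\Phi}$ possible values, so we need $\Omega(n\log\log\Phi)$ bits.
\end{proof}

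\begin{proof}[Proof of Theorem~\ref{thm:linf}(ii)]
The upper bound is Theorem~\ref{thm:main} with $k=1$. By Lemma~\ref{lem:line}, it remains to prove the lower bound $\Omega(nd\log(1/\epsilon))$. Let $Q=\lfloor1/(4\epsilon)\rfloor\geq2$. Place the last $d$ labels at $4nQ$ times the standard basis vectors. For each label $x\leq n-d$, choose any $y(x)\in\{0,\ldots,Q-1\}^d$, and set $f(x)_j=2n\,y(x)_j+x$. These are distinct integer points, and their diameter is at most $4nQ\leq\Phi$.

The distance from $x$ to the $j$th scaled basis vector is $4nQ-f(x)_j$. Different values of $y(x)_j$ give distances whose ratio is at least $1+1/(2Q)>1+\epsilon$. So the sketch determines every $y(x)$, and has at least $(n-d)\,d\log Q$ bits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linf}(iii)]
Let $q=\lfloor\alpha\rfloor+1\leq2\alpha$ and $\Delta=\lfloor(d/(9\log n))^{1/(2q)}\rfloor$. If $\Delta<2$, the claim follows from Lemma~\ref{lem:line}. Otherwise put $R=\Delta^q$, so that $R\leq\sqrt n$ and $d\geq9R\log n$. Fix two disjoint sets of $n'=\lfloor n/2\rfloor$ labels. For any sequence of $\Delta$ perfect matchings between them, let $H$ be their union, and let $D=\min\{\dist_H,q\}$. Every ball of radius $q-1$ in $H$ has at most $R$ vertices.

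We claim that $D$ embeds isometrically into $\ell_\infty^d$. Let $Z$ contain each label independently with probability $1/R$. Consider the $1$-Lipschitz function $D(\cdot,Z)$, taken to be $q$ if $Z$ is empty. Fix $x\neq y$. With probability at least $\frac1R(1-\frac1R)^R\geq\frac1{4R}$, the set $Z$ contains $x$, and contains no label other than $x$ within distance $q-1$ of $y$. The function then separates $x$ and $y$ by exactly $D(x,y)$. With $d$ independent coordinates, a given pair fails with probability at most $e^{-d/(4R)}\leq n^{-2}$, and the claim follows by a union bound.

Fix a sketch that is valid for one of these metrics. For each $x$, at most $R$ labels $y$ have $\mathsf{Est}(x,y)\leq\alpha$, because $\alpha<q$. In every sequence of matchings for which the sketch is valid, all partners of $x$ are among them. So one sketch serves at most $R^{\Delta n'}$ of the $(n'!)^\Delta$ sequences, and
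\[ b_\alpha\geq\Delta\big(\log(n'!)-n'\log R\big)=\Omega(\Delta\,n\log n)=\Omega\big(n\log n\cdot(d/\log n)^{1/(4\alpha)}\big).\qedhere \]
\end{proof}

\end{document}
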